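# Which Quantum States Have Dense Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dense Model Theorem says that if $\tau$ is computationally indistinguishable from $\sigma$, then every dense part of $\tau$ is indistinguishable from an equally dense part of $\sigma$. It holds for all distributions against classical tests, and Chen, Chung, Lai, Vadhan and Wu showed that it fails for some quantum states. We ask for *which* states $\sigma$ it holds. All our results concern nonuniform distinguishers.

(1) For constant density and error, we give a complete characterization. The theorem holds for $\sigma$ if and only if $\sigma$ is *tamper-evident*: an efficient post-selection of constant success probability cannot change $\sigma$ by a constant in trace distance without being efficiently detectable with constant advantage. This is also equivalent to a Gentry–Wichs lemma for $\sigma$ with constant-length quantum leakage.

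(2) For inverse-polynomial density and error, the theorem holds for Gibbs states of efficient Hamiltonians at any polynomial inverse temperature, and for states whose pseudoentropy is close enough to their entropy. In contrast, it fails for every pseudorandom ensemble that does not converge to the maximally mixed state.

(3) Against distinguishers with quantum advice, the theorem holds for all efficiently samplable states if and only if infinitely-often EFI pairs do not exist.

## 1 Introduction

The Dense Model Theorem [GT08, TZ08, RTTV08, Gow10] is a basic tool in additive combinatorics, pseudorandomness and leakage-resilient cryptography. Call $\rho$ *$\delta$-dense* in $\tau$ if $\rho\le\tau/\delta$. If $\tau$ is indistinguishable from $\sigma$, the theorem provides a *model* of $\rho$: a distribution that is $\delta$-dense in $\sigma$ and indistinguishable from $\rho$.

Chen, Chung, Lai, Vadhan and Wu [CCLVW17] refuted the quantum analogue by taking $\sigma$ to be a pseudorandom pure state. That state is very special. It cannot be prepared efficiently, and it stops being pseudorandom when the distinguisher has quantum advice. The example also says nothing about the maximally mixed state, which corresponds to the most common classical use of the theorem. Later work has developed other computational entropies and divergences [AA25, AHRA25, YHK25]. We know of no work that asks where the boundary lies:

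> For which quantum states $\sigma$ is the Dense Model Theorem true?

### 1.1 Dense Models and Tamper Evidence

We say that $\sigma$ *has dense models* if the theorem holds for $\sigma$ with all constant densities and errors and all polynomial circuit sizes. This definition quantifies over every state that looks like $\sigma$. Our main result replaces it by a condition on what efficient operations do to $\sigma$ itself.

A *post-selection* of $\sigma$ is a state proportional to $K\sigma K^\dagger$, where $K$ is an efficient contraction and the success probability $\operatorname{tr}(K\sigma K^\dagger)$ is at least a constant.

**Theorem 1.1 (Characterization; informal).** *For every ensemble $\sigma$, the following are equivalent, with all errors arbitrarily small constants.*

1. *$\sigma$ has dense models.*
2. *If $\tau_X$ is indistinguishable from $\sigma$, then every extension $\tau_{XB}$ by a constant number of qubits is indistinguishable from an extension of $\sigma$.*
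3. *Efficient tests attain the trace distance between any two post-selections of $\sigma$.*
4. *Every post-selection of $\sigma$ that is indistinguishable from $\sigma$ is statistically close to $\sigma$.*

Item 2 is the lemma of Gentry and Wichs [GW11], now with a quantum source. Its version for classical sources is the key step in the Leakage Chain Rule of [CCLVW17]. Item 4 says that an invisible modification of $\sigma$ is the only obstruction to the Dense Model Theorem. For distributions and classical tests, Items 3 and 4 always hold, because efficient post-selection has an efficiently computable likelihood ratio.

### 1.2 Gibbs States and Pseudorandom States

Theorem 1.1 is qualitative: its proof gives no explicit bound on circuit sizes. For a large class of states we obtain polynomial bounds. The *pseudoentropy gap* of $\sigma$ is the amount by which a state indistinguishable from $\sigma$ can exceed it in von Neumann entropy.

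**Theorem 1.2 (Polynomial bounds; informal).** *The Dense Model Theorem holds with density $\delta$, error $\varepsilon$ and polynomial overhead for the Gibbs state of every efficient Hamiltonian of polynomial norm. It also holds for every state whose pseudoentropy gap against polynomial-size tests is at most $c(\varepsilon\delta)^4$, where $c>0$ is an absolute constant.*

In particular, dense parts of pseudorandom states have high HILL pseudoentropy. The situation reverses when the pseudorandom state plays the role of $\sigma$.

**Theorem 1.3 (Pseudorandom states; informal).** *A pseudorandom ensemble has dense models if and only if its trace distance from the maximally mixed state tends to zero.*

Thus purity is not the cause of the failure in [CCLVW17]. The output distribution of any quantum-secure pseudorandom generator is a counterexample.

### 1.3 Application to Samplable States

An EFI pair is a pair of efficiently samplable states that are statistically far but computationally indistinguishable. Such pairs are equivalent to quantum commitments [BCQ23].

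**Theorem 1.4 (Samplable states; informal).** *Against quantum advice, all nonuniformly samplable ensembles have dense models if and only if nonuniform infinitely-often EFI pairs do not exist. In that case they have dense models even for inverse-polynomial density and error.*

### 1.4 Main Techniques

**Certificates.** By the min-max theorem, it suffices to certify efficiently that no part of $\sigma$ gives an observable $O$ a large expectation. A certificate is an operator $P$ with $P\ge0$, $P\ge O$ and $\operatorname{tr}(P\sigma)$ nearly minimal. Classically one takes the positive part of $O$. Spectral techniques [MW05, GSLW19] can implement this operator despite the gap amplification barrier of [CCLVW17], but it can be far from optimal when $O$ and $\sigma$ do not commute. For Gibbs states we instead build $P$ from an integral of resolvents.

**The algebra of efficient operators.** For Theorem 1.1 we pass to a limit in which the efficient operators form a subalgebra of all operators. Each of the four items turns out to say that there is a conditional expectation, in a weak sense, onto this subalgebra. The guiding precedent is Takesaki's theorem [Tak72], which characterizes state-preserving conditional expectations by invariance under the modular group; see also [HS95]. We do not use that theorem. Our key step is a multiplicative-domain argument in the style of Choi [Cho74].

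## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Let $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$. The entropy $S$ and relative entropy $D$ are in bits. An *ensemble* is a sequence of states on $n=n(\kappa)\le\mathrm{poly}(\kappa)$ qubits. We usually omit the index $\kappa$.

**Tests.** Circuits consist of arbitrary two-qubit gates, and their ancillas may start in any state (quantum advice). A *test of size $s$* is the acceptance operator $0\le\Pi\le I$ of a circuit with at most $s$ gates. We write $\rho\approx_{s,\varepsilon}\sigma$ if $|\operatorname{tr}\Pi(\rho-\sigma)|\le\varepsilon$ for all such tests. Let $\mathcal C_s$ be the convex hull of the operators $\pm\Pi$; it is compact. Theorems 4.1, 5.1 and 5.3 also hold, with the same proofs, if all advice is classical.

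**Definition 2.1 (Efficient operators).** An operator $K$ has *complexity at most $s$* if
$$K=\alpha\,(I\otimes\langle\nu|)\,U\,(I\otimes|\nu\rangle),$$
where $0\le\alpha\le s$, $U$ is a unitary circuit with at most $s$ gates, and $|\nu\rangle$ is an advice state on at most $s$ qubits. A sequence $(K_\kappa)$ is *efficient* if its complexity is $\mathrm{poly}(\kappa)$, and *bounded* if $\sup_\kappa\|K_\kappa\|<\infty$.

The next lemma collects standard facts. Its proof is in Appendix A. Approximation is in operator norm, and Hermitian operators get Hermitian approximants.

**Lemma 2.2.** *Let $K$ and the Hermitian operator $H$ have complexity at most $s$, and let $0<\varepsilon\le1$.*

- *(a) Adjoints, products of two operators, and linear combinations with polynomially many polynomially bounded coefficients increase complexity polynomially. A test of size $s$ has complexity $O(s)$.*
- *(b) If $f:\mathbb R\to[-s,s]$ is $s$-Lipschitz, then $f(H)$ is within $\varepsilon$ of an operator of complexity $\mathrm{poly}(s,1/\varepsilon)$. So is $K^{-1}$, if $\|K^{-1}\|\le s$.*
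- *(c) If $0\le H\le I$, then $H$ is within $\varepsilon$ of a test of size $\mathrm{poly}(s,1/\varepsilon)$.*
- *(d) If $\tau\approx_{Cs,\varepsilon}\sigma$, where $C$ is an absolute constant, then $|\operatorname{tr}H(\tau-\sigma)|\le2s\varepsilon$.*
- *(e) Every element of $\mathcal C_s$ is within $\varepsilon$ of an element of $\mathcal C_s$ of complexity $\mathrm{poly}(s,n,1/\varepsilon)$.*

**Diagonalization.** Suppose a statement becomes weaker as a size parameter $t$ grows, and for every polynomial $t$ it fails for infinitely many $\kappa$. Choose $\kappa_1<\kappa_2<\cdots$ so that it fails at $\kappa_j$ with $t=\kappa_j^{\,j}$. This gives an infinite set $\mathcal I$ on which it fails with a superpolynomial $t$.

## 3 Dense Models and Certificates

**Definition 3.1.** A state $\sigma$ satisfies $\mathrm{DM}(\delta,s,\varepsilon,t)$ if, for all states $\tau\approx_{t,1/t}\sigma$ and $\rho\le\tau/\delta$, there is a state $M\le\sigma/\delta$ with $M\approx_{s,\varepsilon}\rho$.

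An ensemble *has dense models* if, for all constants $\delta,\varepsilon\in(0,1]$ and every polynomial $s$, there is a polynomial $t$ such that $\mathrm{DM}(\delta,s,\varepsilon,t)$ holds for all large $\kappa$. It has dense models *with polynomial accuracy* if this holds for all $\delta,\varepsilon\ge1/\mathrm{poly}(\kappa)$.

In the language of [CCLVW17], DM says that HILL-2 relative min-entropy at most $\log(1/\delta)$ with respect to $\sigma$ implies the same bound on HILL-1 relative min-entropy.

For Hermitian $O$, put
$$h_\sigma(O)=\max_{0\le R\le\sigma}\operatorname{tr}(OR)=\tfrac12\left(\|\sigma^{1/2}O\sigma^{1/2}\|_1+\operatorname{tr}(O\sigma)\right).$$
An *$\varepsilon$-certificate for $O$ at $\sigma$* is an operator $P$ with $P\ge0$, $P\ge O$ and $\operatorname{tr}(P\sigma)\le h_\sigma(O)+\varepsilon$.

**Lemma 3.2 (Certificates give models).** *There is $s_1=\mathrm{poly}(s,n,1/\varepsilon)$ with the following property. If every Hermitian contraction of complexity at most $s_1$ has an $(\varepsilon\delta/16)$-certificate at $\sigma$ of complexity at most $r$, then $\mathrm{DM}(\delta,s,\varepsilon,t)$ holds with $t=O(r/\varepsilon\delta)$.*

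*Proof.* Suppose that $\tau\approx_{t,1/t}\sigma$ and that $\rho\le\tau/\delta$ has no model. The min-max theorem and Lemma 2.2(e) give $A\in\mathcal C_s$ of complexity $\mathrm{poly}(s,n,1/\varepsilon)$ with
$$\operatorname{tr}(A\rho)>m+\varepsilon/2,\qquad m=\max\{\operatorname{tr}(AM):M\text{ a state},\ M\le\sigma/\delta\}.$$
Dualizing the constraint $\operatorname{tr}M=1$ gives
$$m=\inf_{\theta\in\mathbb R}\ \big(\theta+h_\sigma(A-\theta I)/\delta\big).$$
The expression is nonincreasing for $\theta\le-1$ and increasing for $\theta\ge1$, so it has a minimizer $\theta\in[-1,1]$.

Let $P$ be the certificate for $O=(A-\theta I)/2$. By Lemma 2.2(d), our choice of $t$ can ensure $\operatorname{tr}P(\tau-\sigma)\le\varepsilon\delta/16$. Then
$$\operatorname{tr}(A\rho)\le\theta+2\operatorname{tr}(P\rho)\le\theta+\tfrac2\delta\operatorname{tr}(P\tau)\le\theta+\tfrac2\delta h_\sigma(O)+\tfrac\varepsilon4=m+\tfrac\varepsilon4,$$
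a contradiction. ∎

The next lemma controls the norm of a certificate. The construction comes from Alberti's variational formula for fidelity [Alb83].

**Lemma 3.3 (Truncation).** *Let $0<\varepsilon\le1$. Suppose a Hermitian contraction $O$ has an $\varepsilon$-certificate $P$, and both have complexity at most $r$. Then $O$ has a $4\varepsilon$-certificate of norm at most $3/\varepsilon$ and complexity $\mathrm{poly}(r,1/\varepsilon)$.*

*Proof.* The operator $Y=2P-O+\varepsilon I$ satisfies $Y\ge\pm O$ and $Y\ge\varepsilon I$. Hence $\|Y^{-1/2}OY^{-1/2}\|\le1$, which gives $OY^{-1}O\le Y$. Put
$$Z=\min(Y,1/\varepsilon),\qquad Y'=\tfrac12(Z+OZ^{-1}O).$$
Expanding $(Z\mp O)Z^{-1}(Z\mp O)\ge0$ shows that $Y'\ge\pm O$. Also $\|Y'\|\le1/\varepsilon$. Since $Z^{-1}\le Y^{-1}+\varepsilon I$, we have $Y'\le Y+\varepsilon I/2$.

Thus $P'=(Y'+O)/2$ satisfies $P'\ge0$, $P'\ge O$ and $P'\le P+\varepsilon I$. Approximate $P'$ within $\varepsilon$ by Lemma 2.2(a,b), and add $\varepsilon I$. ∎

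**Lemma 3.4 (Models give certificates).** *Suppose $\sigma$ has dense models. For every efficient sequence $O$ of Hermitian contractions and every constant $\varepsilon>0$, some bounded efficient sequence $P$ is an $\varepsilon$-certificate for $O$ for all large $\kappa$.*

*Proof.* It suffices to obtain an $O(\varepsilon)$-certificate when $1/\varepsilon\ge8$ is an integer. By Lemma 2.2(c), there is a polynomial $s$ such that $\rho\approx_{s,\varepsilon}M$ implies $|\operatorname{tr}O(\rho-M)|\le6\varepsilon$. Choose a polynomial $t$ for which $\mathrm{DM}(\delta,s,\varepsilon,t)$ holds for all $\delta\in\{\varepsilon,2\varepsilon,\dots,1\}$ and all large $\kappa$. Write $h=h_\sigma(O)\ge0$.

We claim that $\operatorname{tr}(OR)\le h+7\varepsilon$ whenever $\tau\approx_{t,1/t}\sigma$ and $0\le R\le\tau$. This is clear if $p=\operatorname{tr}R<\varepsilon$. Otherwise round $p$ down to a multiple $\delta$ of $\varepsilon$, and let $M$ be a model of $R/p\le\tau/\delta$. Then $\operatorname{tr}(OR)\le\delta\operatorname{tr}(OM)+7\varepsilon\le h+7\varepsilon$.

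It follows that for *every* state $\tau$ and every $0\le R\le\tau$,
$$\min_{A\in\mathcal C_t}\big(\operatorname{tr}(OR)-t\operatorname{tr}A(\tau-\sigma)\big)\le h+7\varepsilon.$$
Indeed, if $\tau\approx_{t,1/t}\sigma$ take $A=0$, and otherwise some $A$ makes the expression negative. By the min-max theorem, one $A$ works for all pairs $(\tau,R)$. By Lemma 2.2(e), we may take it efficient at the cost of another $\varepsilon$. Set
$$P=(h+8\varepsilon)I+t\big(A-\operatorname{tr}(A\sigma)I\big).$$
Then $\operatorname{tr}(OR)\le\operatorname{tr}(P\tau)$ for all pairs. Taking $R=0$ and $R=\tau$ gives $P\ge0$ and $P\ge O$. So $P$ is an $8\varepsilon$-certificate, and Lemma 3.3 makes it bounded. ∎

## 4 The Characterization

A *filter* for $\sigma$ is a bounded efficient sequence $K$ with $\operatorname{tr}(K\sigma K^\dagger)=1$ for all $\kappa$. We write $K[\sigma]=K\sigma K^\dagger$. These are the post-selections of Section 1.1, with the normalization absorbed into $K$.

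**Theorem 4.1.** *For every ensemble $\sigma$, the following are equivalent.*

1. *$\sigma$ has dense models.*
2. *(Leakage transfer.) For all constants $\ell$ and $\varepsilon>0$ and every polynomial $s$, there is a polynomial $t$ such that the following holds for all large $\kappa$. If $B$ has $\ell$ qubits and the state $\tau_{XB}$ satisfies $\tau_X\approx_{t,1/t}\sigma$, then some state $\omega_{XB}$ with $\omega_X=\sigma$ satisfies $\omega_{XB}\approx_{s,\varepsilon}\tau_{XB}$.*
3. *(Efficient discrimination.) For all filters $K,L$ and every constant $\varepsilon>0$, there are polynomial-size tests $\Pi$ such that for all large $\kappa$,*
$$\operatorname{tr}\Pi(K[\sigma]-L[\sigma])\ge T(K[\sigma],L[\sigma])-\varepsilon.$$
4. *(Tamper evidence.) For every constant $\varepsilon>0$ there is a constant $\eta>0$ with the following property. For every filter $K$ there is a polynomial $s$ such that, for all large $\kappa$, $K[\sigma]\approx_{s,\eta}\sigma$ implies $T(K[\sigma],\sigma)\le\varepsilon$.*

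### 4.1 The Limit Algebra

Let $\mathfrak B$ be the C\*-algebra of all bounded sequences of operators on the spaces of $\sigma$, with the supremum norm. Let $\mathfrak A$ be the closure of the bounded efficient sequences. By Lemma 2.2(a), it is a unital C\*-subalgebra. By Lemma 2.2(c), each positive contraction in $\mathfrak A$ is a norm limit of sequences of polynomial-size tests.

For a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, define a state on $\mathfrak B$ by
$$\varphi(b)=\lim_{\mathcal U}\operatorname{tr}(b_\kappa\sigma_\kappa).$$
Let $(\pi,\mathcal H,\Omega)$ be its GNS representation. Let $\mathcal H_0$ be the closure of $\pi(\mathfrak A)\Omega$, and let $e$ be the projection onto $\mathcal H_0$. Define
$$E(b)=e\,\pi(b)\,e\in B(\mathcal H_0),\qquad\mathcal N=E(\mathfrak A)''.$$
The map $E$ is completely positive. Since $e$ commutes with $\pi(\mathfrak A)$, we have $E(a_1ba_2)=E(a_1)E(b)E(a_2)$ for $a_1,a_2\in\mathfrak A$. In particular, $E$ restricts to a representation of $\mathfrak A$.

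Besides the bicommutant theorem, we use two textbook results.

- *Dominated functionals* [BR87, Theorem 2.3.19]. Each functional $0\le\chi\le\varphi$ on $\mathfrak B$ has the form $\chi(b)=\langle\Omega,Q\pi(b)\Omega\rangle$, with $Q\in\pi(\mathfrak B)'$ and $0\le Q\le I$.
- *Kaplansky's density theorem* [KR83, Section 5.3]. The positive contractions of a unital C\*-algebra of operators are strongly dense in those of its bicommutant.

We show that each item of Theorem 4.1 is equivalent to
$$E(\mathfrak B)\subseteq\mathcal N\quad\text{for every nonprincipal ultrafilter }\mathcal U.\tag{$*$}$$
Informally, $(*)$ says that any measurement can be imitated efficiently on the states that filters can reach.

### 4.2 Dense Models and Leakage

*Proof of $(1)\Rightarrow(*)$.* Let $p$ be a projection in $\mathcal N'$. The functional $\psi(a)=\langle\Omega,pE(a)\Omega\rangle$ satisfies $0\le\psi\le\varphi$ on $\mathfrak A$.

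We first extend $\psi$ to a functional $0\le\chi\le\varphi$ on $\mathfrak B$. The restrictions to $\mathfrak A$ of such functionals form a weak\*-compact convex set. If $\psi$ were outside it, the Hahn–Banach theorem would give a Hermitian $O\in\mathfrak A$ with $\psi(O)>\sup_\chi\chi(O)$. By approximation and scaling, we may take $O$ to be an efficient contraction.

Let $P\in\mathfrak A$ be given by Lemma 3.4, with $P=I$ at the finitely many exceptional indices. Then
$$\psi(O)\le\psi(P)\le\varphi(P)\le\lim_{\mathcal U}h_\sigma(O)+\varepsilon.$$
If $R_\kappa$ attains $h_{\sigma_\kappa}(O_\kappa)$, then $\chi(b)=\lim_{\mathcal U}\operatorname{tr}(b_\kappa R_\kappa)$ lies between $0$ and $\varphi$ and has $\chi(O)=\lim_{\mathcal U}h_\sigma(O)$. Letting $\varepsilon\to0$ gives a contradiction. So the extension exists.

Represent the extension by $Q\in\pi(\mathfrak B)'$ with $0\le Q\le I$. Evaluating it on $a_1^\dagger a_2$, for $a_1,a_2\in\mathfrak A$, shows that $eQe=p$. Therefore
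$$\big((I-e)Qe\big)^\dagger\big((I-e)Qe\big)=eQ^2e-p^2\le eQe-p=0.$$
So $Q$ commutes with $e$, and for every $b\in\mathfrak B$,
$$pE(b)=eQ\pi(b)e=e\pi(b)Qe=E(b)p.$$
The projections of $\mathcal N'$ generate it, so $E(b)\in\mathcal N''=\mathcal N$. ∎

*Proof of $(*)\Rightarrow(2)$.* Suppose (2) fails for $\ell,\varepsilon,s$. By diagonalization, there are counterexamples $\tau_{XB}$ on an infinite set $\mathcal I$ with $t$ superpolynomial. Choose $\mathcal U\ni\mathcal I$. Outside $\mathcal I$, take $\tau_{XB}$ arbitrary and set the operators below to zero.

The min-max theorem and Lemma 2.2(e) give an efficient Hermitian contraction $O$ on $XB$ with
$$\operatorname{tr}(O\tau_{XB})\ge m+\varepsilon/2,\qquad m=\max_{\omega_X=\sigma}\operatorname{tr}(O\omega_{XB}).\tag{4.1}$$

We next find a bounded, possibly inefficient, dual solution. Let $\omega_{XB}$ be any state and put $x=\|\omega_X-\sigma\|_1$. By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, $\omega_{XB}$ is within $2\sqrt x$ in trace norm of an extension of $\sigma$. With $\lambda=4/\varepsilon$, this gives
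$$\operatorname{tr}(O\omega_{XB})\le m+2\sqrt x\le m+\varepsilon/4+\lambda x.$$
Write $x=\max_A\operatorname{tr}A(\omega_X-\sigma)$, over Hermitian contractions $A$. By the min-max theorem, one $A$ works for all $\omega_{XB}$. Hence the bounded sequence $P=(m+\varepsilon/4)I+\lambda(A-\operatorname{tr}(A\sigma)I)$ satisfies
$$P\otimes I_B\ge O,\qquad\operatorname{tr}(P\sigma)=m+\varepsilon/4.\tag{4.2}$$

Let $d=2^\ell$. The blocks of $O$ are efficient, so $O\in\mathfrak A\otimes M_d$. Define a state on this algebra by $\psi(y)=\lim_{\mathcal U}\operatorname{tr}(y\,\tau_{XB})$. Lemma 2.2(d) gives $\psi(a\otimes I)=\varphi(a)$ for $a\in\mathfrak A$. By Cauchy–Schwarz, every $y=\sum_{ij}y_{ij}\otimes|i\rangle\langle j|$ then satisfies
$$|\psi(y)|\le\sum_{ij}\varphi(y_{ij}^\dagger y_{ij})^{1/2}=\sum_{ij}\|E(y_{ij})\Omega\|.\tag{4.3}$$

By $(*)$ and (4.2), $G=E(P)\otimes I-(E\otimes\mathrm{id})(O)$ is a positive element of $\mathcal N\otimes M_d$. Fix $\xi>0$. By Kaplansky's theorem, there are a Hermitian $a\in\mathfrak A$ and a positive $g\in\mathfrak A\otimes M_d$ with
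$$\|(E(a)-E(P))\Omega\|\le\xi,\qquad\|(E(g_{ij})-G_{ij})\Omega\|\le\xi\quad\text{for all }i,j.$$
Applying (4.3) to $y=a\otimes I-O-g$ gives $|\psi(y)|\le2d^2\xi$. Thus
$$\psi(O)=\varphi(a)-\psi(g)-\psi(y)\le\varphi(P)+(2d^2+1)\xi.$$
As $\xi$ is arbitrary, $\psi(O)\le\varphi(P)$. This contradicts (4.1) and (4.2). ∎

*Proof of $(2)\Rightarrow(1)$.* Given $\rho\le\tau/\delta$, apply (2) with $\ell=1$, size $s+O(1)$ and error $\varepsilon\delta/2$ to
$$\tau_{XB}=\delta\rho\otimes|1\rangle\langle1|+(\tau-\delta\rho)\otimes|0\rangle\langle0|.$$
The block $R=\langle1|\omega_{XB}|1\rangle$ satisfies $0\le R\le\sigma$. Moreover, $|\operatorname{tr}\Pi(R-\delta\rho)|\le\varepsilon\delta/2$ for all tests of size $s$, including $\Pi=I$.

Adjust the trace of $R$ to $\delta$, either by scaling it down or by adding a multiple of $\sigma-R$. The result $R'$ satisfies $0\le R'\le\sigma$ and $\|R'-R\|_1\le\varepsilon\delta/2$. Then $M=R'/\delta$ is a model of $\rho$. ∎

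### 4.3 Discrimination and Tamper Evidence

*Proof of $(*)\Rightarrow(3)$.* Suppose (3) fails for $K,L,\varepsilon$. Then, on an infinite set $\mathcal I$, it fails even for tests of some superpolynomial size. Choose $\mathcal U\ni\mathcal I$, and let $b\in\mathfrak B$ be a sequence of optimal, unrestricted tests.

By $(*)$ and Kaplansky's theorem, $E(b)$ is a strong limit of operators $E(a)$ with $a\in\mathfrak A$ and $0\le a\le I$. The vectors $\pi(K)\Omega$ and $\pi(L)\Omega$ lie in $\mathcal H_0$. So some such $a$ satisfies
$$\varphi(K^\dagger aK)-\varphi(L^\dagger aL)>\lim_{\mathcal U}T(K[\sigma],L[\sigma])-\varepsilon/2.$$
Approximate $a$ within $\varepsilon/8$ by polynomial-size tests. These satisfy the inequality in (3) for infinitely many $\kappa\in\mathcal I$, a contradiction. ∎

*Proof of $(3)\Rightarrow(4)$.* Apply (3) with $L=I$ and error $\varepsilon/2$, and take $\eta=\varepsilon/2$. ∎

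*Proof of $(4)\Rightarrow(*)$.* Let $V$ be a unitary in $\mathcal N'$, and put $v=V\Omega\in\mathcal H_0$. Then $\langle v,\pi(a)v\rangle=\varphi(a)$ for all $a\in\mathfrak A$.

Fix $\varepsilon$, and take $\eta$ from (4). There is a filter $K$ with
$$\|\pi(K)\Omega-v\|\le\min(\varepsilon,\eta/4).$$
To see this, first approximate $v$ using a bounded efficient sequence $K$. Divide $K_\kappa$ by $\operatorname{tr}(K_\kappa\sigma_\kappa K_\kappa^\dagger)^{1/2}$ when that number is at least $1/2$, and replace it by $I$ otherwise. This only normalizes the approximating vector.

Let $s$ be the polynomial that (4) gives for $K$. Let $\Pi\in\mathfrak A$ be the sequence of best size-$s$ tests between $K[\sigma]$ and $\sigma$. Then
$$|\varphi(K^\dagger\Pi K)-\varphi(\Pi)|=|\langle\pi(K)\Omega,\pi(\Pi)\pi(K)\Omega\rangle-\langle v,\pi(\Pi)v\rangle|\le\eta/2.$$
So $K[\sigma]\approx_{s,\eta}\sigma$ on a set in $\mathcal U$, and (4) gives $\lim_{\mathcal U}T(K[\sigma],\sigma)\le\varepsilon$. Consequently $|\langle v,\pi(b)v\rangle-\varphi(b)|\le4\varepsilon$ for every contraction $b\in\mathfrak B$. Letting $\varepsilon\to0$,
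$$\langle V\Omega,E(b)V\Omega\rangle=\langle\Omega,E(b)\Omega\rangle\qquad(b\in\mathfrak B).$$

Replace $b$ by $a_1^\dagger ba_2$ with $a_1,a_2\in\mathfrak A$. Since $V$ commutes with $E(\mathfrak A)$ and $E(\mathfrak A)\Omega$ is dense in $\mathcal H_0$, we get $V^\dagger E(b)V=E(b)$. The unitaries of $\mathcal N'$ span it, so $E(b)\in\mathcal N$. ∎

This completes the proof of Theorem 4.1.

**Open Problem 4.2.** Does the equivalence persist for inverse-polynomial errors and $O(\log\kappa)$ qubits of leakage? The limit argument above does not address this regime.

## 5 Gibbs States and Pseudorandom States

Write $\gamma_H=e^{-H}/\operatorname{tr}e^{-H}$. The inverse temperature is absorbed into $H$. For example, a local Hamiltonian with polynomially many bounded terms, at polynomial inverse temperature, has polynomial complexity. Define the pseudoentropy gap by
$$\mathrm{gap}_r(\sigma)=\max\{S(\tau):\tau\approx_{r,1/r}\sigma\}-S(\sigma).$$

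**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for every $n$-qubit state $\sigma$, all $s,r\ge1$ and all $\delta,\varepsilon\in(0,1]$. Suppose that either*

- *(a) $T(\sigma,\gamma_H)\le c(\varepsilon\delta)^2$ for some Hermitian $H$ of complexity at most $r$, or*
- *(b) $\mathrm{gap}_r(\sigma)\le c^2(\varepsilon\delta)^4$.*

*Then $\mathrm{DM}(\delta,s,\varepsilon,t)$ holds with $t=\mathrm{poly}(s,r,n,1/\varepsilon,1/\delta)$.*

### 5.1 Certificates for Gibbs States

**Lemma 5.2.** *Let $H$ and $O$ be Hermitian $n$-qubit operators of complexity at most $s$, with $\|O\|\le1$. Then $O$ has an $\varepsilon$-certificate at $\gamma=\gamma_H$ of complexity $\mathrm{poly}(s,n,1/\varepsilon)$.*

*Proof.* Fix $0<\eta<1/4$, and put $\Theta=\gamma^{1/2}O\gamma^{1/2}$. For $\operatorname{Im}z\ge0$ and $x\in\mathbb R$, define
$$G(z)=(O-i\eta-z\gamma^{-1})^{-1},\qquad D_x=O-x\gamma^{-1},$$
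$$\mu(x)=\frac1\pi\operatorname{Im}G(x)=\frac\eta\pi\,(D_x^2+\eta^2)^{-1}\ge0.$$
Here $\operatorname{Im}X=(X-X^\dagger)/2i$. The operator being inverted in $G$ has imaginary part at most $-\eta I$. So $G$ is analytic on the closed upper half-plane, with $\|G\|\le1/\eta$. Also $G(z)=-\gamma/z+O(|z|^{-2})$ at infinity. Cauchy's theorem, applied to $G(z)$ and $G(z)/z$, yields
$$\int_{\mathbb R}\mu(x)\,dx=\gamma,\qquad\mathrm{p.v.}\!\int_{\mathbb R}\mu(x)\,\frac{dx}x=O(O^2+\eta^2)^{-1}.\tag{5.1}$$

Set $a=\eta^3/\|\gamma^{-1}\|$, $b=1/\eta$ and $J=\{x:a\le|x|\le b\}$. Since $\|\gamma^{-1}\|\le2^ne^{2s}$, we have
$$\ln(b/a)\le\Lambda:=4\ln(1/\eta)+2s+n.$$
We take $\eta$ small enough that $\Lambda\eta\le1$. Define
$$Y=\int_JO\mu(x)O\,\frac{dx}{|x|}.$$

**Claim 1.** $Y+3\eta I\ge\pm O$.

Let $Y_0=\int_JO\mu(x)O\,dx/x$. Positivity of $\mu$ gives $Y\ge\pm Y_0$. By (5.1), the same integral over the whole line equals $O^3(O^2+\eta^2)^{-1}$, which is within $\eta/2$ of $O$.

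The region $|x|>b$ contributes at most $\|\gamma\|/b\le\eta$ in norm. The resolvent identity gives $\|G(x)-G(-x)\|\le2|x|\,\|\gamma^{-1}\|/\eta^2$, so the region $|x|<a$ contributes at most $2\eta/\pi$. Thus $\|Y_0-O\|\le3\eta$, proving the claim.

**Claim 2.** $\operatorname{tr}(Y\gamma)\le\|\Theta\|_1+8\sqrt{\Lambda\eta}$.

We have $\operatorname{tr}(Y\gamma)=\int_J\|\mu(x)^{1/2}O\gamma^{1/2}\|_2^2\,dx/|x|$. Substitute $O\gamma^{1/2}=D_x\gamma^{1/2}+x\gamma^{-1/2}$. By Minkowski's inequality and $D_x\mu(x)D_x\le(\eta/\pi)I$,
$$\sqrt{\operatorname{tr}(Y\gamma)}\le\sqrt{\Lambda\eta}+\Big(\int_J|x|\operatorname{tr}(\gamma^{-1}\mu(x))\,dx\Big)^{1/2}.\tag{5.2}$$

Now $\gamma^{-1/2}G(x)\gamma^{-1/2}=(\Theta-i\eta\gamma-x)^{-1}$. Let $u_j-iv_j$, for $j=1,\dots,2^n$, be the eigenvalues of $\Theta-i\eta\gamma$, with algebraic multiplicity. They lie in its numerical range, so $|u_j|\le1$ and $v_j>0$. Taking the trace gives $\sum_jv_j=\eta$. The sum of the moduli of the eigenvalues is at most the trace norm, so $\sum_j|u_j|\le\|\Theta\|_1+\eta$. Moreover,
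$$\operatorname{tr}(\gamma^{-1}\mu(x))=\frac1\pi\sum_j\frac{v_j}{(x-u_j)^2+v_j^2}.$$
Each summand is a probability density. On $J$ we have $|x|\le|u_j|+|x-u_j|$ and $|x-u_j|\le2b$. So the integral in (5.2) is at most
$$\sum_j|u_j|+\sum_j\frac{v_j}\pi\ln\Big(1+\frac{4b^2}{v_j^2}\Big)\le\|\Theta\|_1+\eta+\sum_jv_j\ln\frac{3b}{v_j}.$$
By concavity, the last sum is at most $\eta\ln(3b\,2^n/\eta)\le\Lambda\eta$. Squaring (5.2), and using $\|\Theta\|_1\le1$, proves the claim.

**Claim 3.** For every $0<\xi\le1$, $Y$ is within $\xi$ of an operator of complexity $\mathrm{poly}(s,n,1/\eta,1/\xi)$.

The operator $x\gamma^{-1}$ can have exponential norm, so we precondition, as in [TAWL21]. For $x=\pm e^u$, put
$$C=(I+e^u\gamma^{-1})^{-1},\qquad N=G(x)^{-1}C=(O-i\eta)C\mp(I-C).$$
We have $C=f(H)$ for the $1$-Lipschitz function $f(y)=(1+e^{u+y}\operatorname{tr}e^{-H})^{-1}\in[0,1]$. The number $\operatorname{tr}e^{-H}$ is part of the nonuniform description.

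The identity $x\gamma^{-1}G(x)=(O-i\eta)G(x)-I$ gives $\|x\gamma^{-1}G(x)\|\le3/\eta$. Hence
$$\|N^{-1}\|=\|(I+e^u\gamma^{-1})G(x)\|\le4/\eta.$$
By Lemma 2.2(a,b), $G(x)=CN^{-1}$ can be approximated to any inverse-polynomial error with polynomial complexity.

Finally, $\frac d{du}G(x)=G(x)\,x\gamma^{-1}G(x)$ has norm at most $3/\eta^2$, and
$$Y=\sum_\pm\int_{\ln a}^{\ln b}O\mu(\pm e^u)O\,du.$$
A Riemann sum with $\mathrm{poly}(\Lambda,1/\eta,1/\xi)$ terms proves the claim.

Let $\widetilde Y$ be the Hermitian approximant for $\xi=\eta$, and set $P=(\widetilde Y+4\eta I+O)/2$. Claim 1 gives $P\ge0$ and $P\ge O$. Claim 2 gives $\operatorname{tr}(P\gamma)\le h_\gamma(O)+7\sqrt{\Lambda\eta}$. A suitable $\eta=1/\mathrm{poly}(s,n,1/\varepsilon)$ finishes the proof. ∎

### 5.2 Proof of Theorem 5.1

Assume (a). Put $\gamma=\gamma_H$ and $\varepsilon_1=\sqrt c\,\varepsilon\delta$, so that $\|\sigma-\gamma\|_1\le2\varepsilon_1^2$. Let $O$ be a Hermitian contraction of complexity at most $s_1$, as in Lemma 3.2. By Lemmas 5.2 and 3.3, it has a $4\varepsilon_1$-certificate $P$ at $\gamma$, of polynomial complexity and norm at most $3/\varepsilon_1$. Thus $\operatorname{tr}P(\sigma-\gamma)\le6\varepsilon_1$.

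The Powers–Størmer inequality $\|\sigma^{1/2}-\gamma^{1/2}\|_2^2\le\|\sigma-\gamma\|_1$ gives
$$|h_\sigma(O)-h_\gamma(O)|\le\|\sigma^{1/2}O\sigma^{1/2}-\gamma^{1/2}O\gamma^{1/2}\|_1\le3\varepsilon_1.$$
So $P$ is a $13\varepsilon_1$-certificate at $\sigma$. With $c=208^{-2}$, Lemma 3.2 applies.

Now assume (b). We reduce to (a) by the standard maximum-entropy argument; compare [LRS15]. For every state $\tau$,
$$\min_{A\in\mathcal C_r}\big(S(\tau)-rn\operatorname{tr}A(\tau-\sigma)\big)\le S(\sigma)+\mathrm{gap}_r(\sigma).$$
Indeed, take $A=0$ if $\tau\approx_{r,1/r}\sigma$, and otherwise the minimum is negative. Since $S$ is concave, one $A$ works for all $\tau$. Put $H_0=rnA$. Maximizing over $\tau$ with the Gibbs variational principle gives
$$D(\sigma\,\|\,\gamma_{(\ln2)H_0})=\log_2\operatorname{tr}2^{-H_0}+\operatorname{tr}(H_0\sigma)-S(\sigma)\le\mathrm{gap}_r(\sigma).$$

Changing $H_0$ by $\xi$ in norm changes the middle expression by at most $2\xi$. By Lemma 2.2(e), there is therefore an $H$ of complexity $\mathrm{poly}(r,n,1/\varepsilon,1/\delta)$ with $D(\sigma\|\gamma_H)\le2c^2(\varepsilon\delta)^4$. Pinsker's inequality gives (a), with this complexity in place of $r$. ∎

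### 5.3 Pseudorandom States

An ensemble is *pseudorandom* if, for every polynomial $t$, we have $\sigma\approx_{t,1/t}I/2^n$ for all large $\kappa$.

**Theorem 5.3.** *For every $n$-qubit state $\sigma$, there are a state $\rho$ that is $\frac12$-dense in $I/2^n$ and a test $\Pi$ of size $O(n)$ such that every state $M\le2\sigma$ satisfies*
$$\operatorname{tr}\Pi(\rho-M)\ge\tfrac12\big(1-F(\sigma,I/2^n)\big).$$
*A pseudorandom ensemble has dense models if and only if $T(\sigma,I/2^n)\to0$.*

*Proof.* For a uniformly random Pauli operator $W$, we have $\mathbb E\,W\sigma W=I/2^n$. Concavity of fidelity gives
$$\mathbb E\,\|\sigma^{1/2}W\sigma^{1/2}\|_1=\mathbb E\,F(\sigma,W\sigma W)\le F(\sigma,I/2^n).$$
The identity contributes the largest possible value, $1$. So some traceless Pauli operator $W$ has $\|\sigma^{1/2}W\sigma^{1/2}\|_1\le F(\sigma,I/2^n)$. Choose its sign so that $\operatorname{tr}(W\sigma)\le0$.

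Take $\rho=(I+W)/2^n$ and $\Pi=(I+W)/2$, so that $\operatorname{tr}(\Pi\rho)=1$. Every state $M\le2\sigma$ has the form $\sigma+\sigma^{1/2}Z\sigma^{1/2}$ with $\|Z\|\le1$. Hence $\operatorname{tr}(WM)\le F(\sigma,I/2^n)$, which proves the inequality.

If $\sigma$ is pseudorandom and has dense models, taking $\tau=I/2^n$ forces $F(\sigma,I/2^n)\to1$. The converse is Theorem 5.1(a) with $H=0$. ∎

**Remark 5.4.** The infinite separation between HILL-1 and HILL-2 relative min-entropy in [CCLVW17] also occurs against quantum advice, with a classical $\sigma$ of min-entropy $n-1$. Let $\sigma_f$ be uniform on $\{(f(x),x):x\in\{0,1\}^{n-1}\}$, for a random Boolean function $f$.

For a fixed circuit of size $s$, the advantage between $\sigma_f$ and $I/2^n$ is the expectation of $\sum_x(-1)^{f(x)}A_x$ in the advice state. Here each $A_x$ is Hermitian, acts on $O(s)$ qubits, and has norm at most $2^{-n}$. The matrix Hoeffding inequality [Tro12] and a union bound over a net of circuits give an $f$ with $\sigma_f\approx_{s,\varepsilon}I/2^n$, once $n$ exceeds a large constant times $\log(2s/\varepsilon)$.

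The state $|+\rangle\langle+|\otimes I/2^{n-1}$ is $\frac12$-dense in $I/2^n$. But every state supported on the support of $\sigma_f$ gives the outcome $|+\rangle$ on the first qubit with probability exactly $\frac12$.

## 6 Application to Samplable States

An ensemble is *samplable* if it is output by nonuniform polynomial-size circuits without quantum advice. An *infinitely-often EFI pair* consists of samplable ensembles $\rho_0,\rho_1$ and an infinite set $\mathcal I$ on which $T(\rho_0,\rho_1)\ge\frac12$ and all polynomial-size tests have negligible advantage. In this section, tests must be allowed quantum advice.

**Theorem 6.1.** *The following are equivalent.*

1. *Every samplable ensemble has dense models with polynomial accuracy.*
2. *Every samplable ensemble has dense models.*
3. *Infinitely-often EFI pairs do not exist.*

*Proof.* Clearly (1) implies (2).

To see that (2) implies (3), take an EFI pair and set
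$$\sigma=\tfrac12|0\rangle\langle0|\otimes\rho_0+\tfrac12|1\rangle\langle1|\otimes\rho_1.$$
Let $K$ flip the first qubit. On $\mathcal I$, the states $K[\sigma]$ and $\sigma$ are indistinguishable, yet their trace distance is at least $\frac12$. By Theorem 4.1, $\sigma$ does not have dense models.

Finally, suppose (1) fails for $\sigma,\delta,\varepsilon,s$, and put $g=c^2(\varepsilon\delta)^4\ge1/\mathrm{poly}(\kappa)$. By Theorem 5.1(b), for every polynomial $r$ we have $\mathrm{gap}_r(\sigma)>g$ infinitely often. Diagonalization gives an infinite set $\mathcal I$ and states $\tau$ that are indistinguishable from $\sigma$ on $\mathcal I$, with $S(\tau)\ge S(\sigma)+g$.

We turn this gap into an EFI pair by repetition and extraction, following Cavalar et al. [CCC+25]. Our $\tau$ need not be samplable, but it appears only in the analysis.

Take a large polynomial $m$ with $mg/4\ge4\kappa+2$, and set $N=mn$ and $k=m(S(\sigma)+g/4)$. The sample entropy of $m$ independent draws from a distribution on $2^n$ points deviates from its mean by more than $mg/4$ with probability at most $2\cdot2^{-\Omega(mg^2/n^2)}$ [HR11]. Apply this to the spectra of $\sigma$ and $\tau$. For large enough $m$, the states $\sigma^{\otimes m}$ and $\tau^{\otimes m}$ are within trace distance $2^{-\kappa}$ of states $\sigma'$ and $\tau'$ with
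$$\operatorname{rank}\sigma'\le2^k,\qquad\|\tau'\|\le2^{-k-mg/4}.$$
In particular $k+mg/4\le N$, so $q=\lceil(N+k)/2\rceil+\kappa$ is at most $N$.

Let the channel $\Phi$ apply a random $N$-qubit Clifford unitary, and output its description together with the first $q$ qubits. It is efficient up to negligible error. Set $\rho_0=\Phi(\sigma^{\otimes m})$ and $\rho_1=\Phi(I/2^N)$.

For each Clifford unitary, the $q$-qubit output on $\sigma'$ has rank at most $2^{k+N-q}\le2^{q-2\kappa}$. So $T(\rho_0,\rho_1)\ge1-2^{-\Omega(\kappa)}$. On the other hand, the decoupling bound for unitary 2-designs [DBWR14] gives
$$\|\Phi(\tau')-\rho_1\|_1\le\big(2^{2q-N}\operatorname{tr}(\tau'^2)\big)^{1/2}\le2^{-\kappa}.$$
A hybrid argument, with the other copies supplied as quantum advice, shows that $\rho_0$ is indistinguishable from $\Phi(\tau^{\otimes m})$ on $\mathcal I$. Hence $\rho_0,\rho_1$ is an infinitely-often EFI pair. ∎

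## Appendix A: Proof of Lemma 2.2

**(a)** For adjoints, invert the circuit. For products, compose the circuits using separate advice registers. For $\sum_jc_jK_j$, add a control register with amplitudes proportional to $\sqrt{|c_j|\alpha_j}$, and apply $U_j$ with the phase of $c_j$ when the control is $j$. A test has the form $(I-\langle\nu|U^\dagger ZU|\nu\rangle)/2$, where $Z$ acts on the output qubit.

**(b)** Write $H=\alpha\langle\nu|U|\nu\rangle$ with $\alpha>0$. Adding an advice qubit $|+\rangle$ and replacing $U$ by $|0\rangle\langle1|\otimes U+|1\rangle\langle0|\otimes U^\dagger$, we may assume $U=U^\dagger$.

Put $W=(2|\nu\rangle\langle\nu|-I)U$. By qubitization [LC19, GSLW19], an orthonormal eigenbasis of $H$ gives mutually orthogonal $W$-invariant subspaces. For an eigenvector $v$ with eigenvalue $\alpha\cos\theta$, the subspace contains $v\otimes\nu$, and $W$ has eigenvalues $e^{\pm i\theta}$ on it. Moreover, $\langle\nu|W^j|\nu\rangle=\cos(j\arccos(H/\alpha))$.

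By Jackson's theorem, $x\mapsto f(\alpha x)$ is approximated within $\varepsilon/2$ on $[-1,1]$ by a polynomial of degree $\mathrm{poly}(s,1/\varepsilon)$. Its Chebyshev coefficients are $O(s)$, so (a) applies.

With classical advice, the reflection about $|\nu\rangle$ is efficient. With quantum advice, we simulate it from copies, as in [JLS18]. Take $m$ further copies, with $m+1$ a power of two, and reflect about the subspace invariant under cyclic shifts of the $m+1$ registers. When the extra registers hold $|\nu\rangle^{\otimes m}$, this differs from the desired reflection by at most $2/\sqrt{m+1}$. Errors add over uses, so polynomially many copies suffice. Taking the Hermitian part finishes the construction.

For inverses, use $K^{-1}=f(K^\dagger K)K^\dagger$ with $f(x)=1/\max(x,s^{-2})$.

**(c)** Run phase estimation on $W$ to obtain $\tilde\theta$. Accept with probability $\alpha\cos\tilde\theta$, clipped to $[0,1]$. The acceptance operator is diagonal in an eigenbasis of $H$. With inverse-polynomial precision and failure probability, it is within $\varepsilon$ of $H$.

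**(d)** The Hadamard test has size $O(s)$ and acceptance operator $(I+H/\alpha)/2$.

**(e)** Average $O(n/\varepsilon^2)$ independent samples from the convex combination. Apply the matrix Hoeffding inequality [Tro12] and part (a). ∎
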